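# Optimal Approximation Guarantees for Greedy Low Rank Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanna, Elenberg, Dimakis and Negahban give a bound of $\kappa r\log(1/\epsilon)$ greedy rank one steps for reaching a $1-\epsilon$ fraction of the best rank $r$ value, where $\kappa$ is a restricted condition number. Under the same assumptions, we give a greedy method that needs only $O(r(\kappa+\sqrt\kappa\log(1/\epsilon)))$ steps. After $x\kappa r$ steps, its guaranteed ratio tends for large $\kappa$ to $16x/(4+x)^2$ when $x\le4$, and to $1$ when $x\ge4$. This exceeds the earlier ratio $1-e^{-x}$ for every $x>0$. Both results are optimal among deterministic methods that evaluate the objective only on their current support. We also show that the original gradient-based greedy rule cannot attain the new rate, and that restarts keep the rank at $O(\kappa r)$ for every accuracy.

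## 1 Introduction

Matrix sensing, reduced rank regression and exponential family PCA all lead to the problem

$$\max_{X\in\mathbb R^{n\times d}}\ \ell(X)\quad\text{subject to}\quad \operatorname{rank}(X)\le r. \tag{1}$$

Greedy methods approach (1) without computing large singular value decompositions. The GECO algorithm [2] repeatedly appends the top singular pair of the gradient to its support. It then refits $\ell$ over the row and column spaces collected so far.

### 1.1 Support Selection and Its Cost

The cost of such a method is measured by the number $k$ of pairs, or *atoms*, that it selects. This number bounds the rank of the output, the number of singular vector computations, and the number of refits.

Let $f(S_k)$ be the gain over $\ell(0)$ after $k$ atoms, and let $f^\star$ be the optimal gain in (1). The main theorem of Khanna et al. [1, Theorems 1 and 4] states that

$$f(S_k)\ \ge\ \bigl(1-e^{-k/(\kappa r)}\bigr)f^\star . \tag{2}$$

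It assumes strong concavity on low rank matrices and smoothness along rank one directions only. We ask for the best guarantee available from $k$ atoms under these assumptions.

### 1.2 Informal Result and Related Work

Define

$$\rho(x)=\frac{16x}{(4+x)^2}\ \text{ for }0\le x\le4,\qquad \rho(x)=1\ \text{ for }x\ge4 .$$

**Theorem 1 (Optimal Guarantee, Informal).** Replace some of GECO's singular vector computations by matrix-vector products with the gradient. Depending on the fraction replaced, this gives

$$f(S_k)\ge\Bigl(1-\exp\Bigl(-\frac{k-37\kappa r}{6r\sqrt\kappa}\Bigr)\Bigr)f^\star
\qquad\text{or}\qquad
f(S_k)\ge\Bigl(\rho\Bigl(\frac{k}{\kappa r}\Bigr)-o(1)\Bigr)f^\star,$$

where $o(1)$ refers to $\kappa\to\infty$. Among deterministic methods that evaluate $\ell$ and $\nabla\ell$ only on their current support, the first bound gives the optimal number of atoms up to a constant factor. The second is optimal up to the $o(1)$ term.

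**Related work:** Shalev-Shwartz, Gonen and Shamir [2] introduced GECO with a bound of order $\kappa r/\epsilon$. Bounds of order $\kappa r\log(1/\epsilon)$ appear in [1], in Axiotis and Sviridenko [3], and for general atoms in [6].

Later work reduced the *rank of the output* by discarding atoms. Local search [3] attains rank $O(\kappa^2r)$, still with $O(\kappa r\log(1/\epsilon))$ steps. Its regularized version [4] attains rank $O(r(\kappa+\log(1/\epsilon)))$. The thresholding methods of Liu and Barber [5] attain any rank above $(2\kappa-1)r$, so output rank $O(\kappa r)$ is not new in itself. Their guarantee takes order $\kappa\log(1/\epsilon)$ truncated SVDs of that rank. It also requires smoothness at that rank, where the constant can be much larger than along rank one directions.

For nuclear norm constrained problems with a rank $r$ solution, block Frank–Wolfe [7] uses $O(\kappa\log(1/\epsilon))$ rank $r$ SVDs. Garber [8] shows that methods based on weak proximal oracles cannot in general avoid a cost linear in $\kappa$. Related barriers for sparse vectors appear in [11, 12]. In our setting the linear cost is paid once and does not multiply $\log(1/\epsilon)$. Li and Lin [9] obtain a $\sqrt\kappa$ dependence for a factorized method, as a local rate.

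Several ingredients of our work are borrowed:

- Our additional atoms capture the tangent space projection of the gradient used in Riemannian methods [13].
- Subspace optimization is a known substitute for momentum [14], and the tradeoff between large and small gradients is as in linear coupling [15].
- Charging iterations to the magnitudes of the target's components goes back to Tong Zhang's analysis of orthogonal matching pursuit [10].
- Our restart resembles thick-restart Lanczos [16].
- Our general lower bounds use resisting oracles [17]. The rate in Theorem 5 is classical for $r=1$; see [17], and [18] for randomized algorithms.

**Our contributions:** We prove an accelerated global guarantee for rank one selection (Theorem 2). It assumes nothing about the singular values of the optimum, and the unconstrained maximizer need not have low rank. We obtain the same rate with rank $O(\kappa r)$ (Theorem 3) and prove matching lower bounds (Theorems 4 and 5). We also show that GECO itself cannot attain this rate (Theorem 6).

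## 2 Background

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\sigma_i(X)$ for the $i$th largest singular value. For an orthogonal projection $P$, let $P^\perp=I-P$. Let $t_+=\max\{t,0\}$. Throughout, $\ell$ is differentiable and $1\le r\le\min\{n,d\}$.

**Definition 1 (Restricted Strong Concavity, Rank One Smoothness).** Put
$$D(Y,X)=\ell(X)+\langle\nabla\ell(X),Y-X\rangle-\ell(Y).$$
The function $\ell$ is *$m$-strongly concave at rank $K$*, with $m>0$, if $D(Y,X)\ge\frac m2\|Y-X\|_F^2$ whenever $X$ and $Y$ have rank at most $K$. It is *rank one $M$-smooth* if $D(Y,X)\le\frac M2\|Y-X\|_F^2$ whenever $\operatorname{rank}(Y-X)\le1$.

These are the constants $m_K$ and $\tilde M_1$ of [1], where $K=k+r$.

Strong concavity at rank $r$ implies that (1) has a maximizer $X^\star$. Set $f^\star=\ell(X^\star)-\ell(0)$. Every multiple of $X^\star$ is feasible, so $\langle\nabla\ell(X^\star),X^\star\rangle=0$. Hence

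$$\tfrac m2\|X^\star\|_F^2\le D(0,X^\star)=f^\star. \tag{3}$$

## 3 Setup

An atom is a pair $(u,v)\in\mathbb R^n\times\mathbb R^d$, and a support $S$ is a finite list of atoms. Let $P_S$ and $Q_S$ be the orthogonal projections onto the spans of its left and right vectors. Following [1], define

$$\mathcal L(S)=\{X: X=P_SXQ_S\},\qquad f(S)=\max_{X\in\mathcal L(S)}\ell(X)-\ell(0).$$

The maximizer $B^{(S)}$ has rank at most $|S|$, and its gradient is orthogonal to $\mathcal L(S)$. Computing $B^{(S)}$ is called *refitting*. As in [1], refits are exact.

**Definition 2 (Incremental Method).** An incremental method is given $n,d,r,k,m,M$ and selects $k$ atoms in sequence. Write $S_t$ for the first $t$ of them. Atom $t+1$ may be any deterministic function of the values of $\ell$ and of the full gradient $\nabla\ell$ at all points of $\mathcal L(S_t)$. The output lies in $\mathcal L(S_k)$.

The class includes GECO, rank one Frank–Wolfe, the local search of [3], and our algorithms, when their singular vector routines are deterministic. An atom counts even if it is later discarded.

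### 3.1 Algorithms

We use the subroutine $\texttt{OMPSel}(\tau)$, where $0<\tau\le1$. Given $G=\nabla\ell(B^{(S)})$, it returns unit vectors $u,v$ with $u^\top Gv\ge\tau\|G\|_2$. We set

$$\kappa=\frac{M}{\tau^2m}\ge1,$$

which is the quantity in (2). Applying smoothness to $B^{(S)}+\alpha uv^\top$ and optimizing $\alpha$ gives

$$f(S\cup\{(u,v)\})-f(S)\ge\frac{\|G\|_2^2}{2\kappa m}. \tag{4}$$

**Algorithm 1: Accelerated GECO$(r,p,k,\tau)$.** Here $p\ge1$ is an integer. Start from $S=\emptyset$ and repeat the following *round*. As soon as $k$ atoms have been selected, return $S_k=S$ and $B^{(S)}$.

1. *Greedy phase.* Repeat $p^2r$ times: append the atom $\texttt{OMPSel}(\tau)$ to $S$ and refit.
2. *Pivot.* Among these steps, take one with the smallest gain in $f$. Let $X$ be the matrix from which it started, and let $G=\nabla\ell(X)$.
3. *Power phase.* Let $(\hat u_i,\hat v_i)$, $i\le pr$, be the leading singular pairs of $X$, taken to be zero for $i>\operatorname{rank}X$. Append the $pr$ atoms $(G\hat v_i,\,G^\top\hat u_i)$ and refit.

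**Algorithm 2: Restarted GECO$(r,\kappa,J,\tau)$.** Start from $S=\emptyset$ and repeat the following *epoch* $J$ times. Return the best recorded matrix.

1. Run $\lceil42\kappa\rceil$ rounds with $p=1$ from the current support, and record $B^{(S)}$.
2. Replace $S$ by the $r$ leading singular pairs of the last pivot.

**Remark 1.** Algorithm 1 uses neither $m$ nor $M$. Each atom of the power phase costs two matrix-vector products. The singular pairs of the pivot come from a matrix of size at most $|S|\times|S|$.

**Remark 2.** The selection rule in [1] is written with a constraint that new atoms be orthogonal to old ones, described there as redundant. Refitting only ensures $P_SGQ_S=0$, which does not force this. As in [2, 3], we impose no such constraint. Our upper bounds use the selection rule only through (4). They therefore also hold for the $\tau$-approximate best-gain rule $\texttt{GreedySel}$ of [1], taken over all atoms.

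## 4 Analysis

The bound (2) comes from tracking the gap $f^\star-f(S)$. We also track the distance from the support to the optimum. Define

$$z(S)=\|X^\star-P_SX^\star Q_S\|_F^2,\qquad \Phi(S)=f^\star-f(S)+\frac{m}{2(p+1)}\,z(S).$$

Neither quantity increases when atoms are added. For $c,y\ge0$, let $\psi_c(y)=(cy-c^2)_+$.

**Lemma 1.** Let a round lead from $S$ to $S^+$ with pivot $X$. Assume rank one $M$-smoothness and $m$-strong concavity at rank $\max\{|S^+|,r\}$. Put $y=\sqrt{\Phi(S)-\Phi(S^+)}$ and $b=4\kappa(p+1)^2/p^4$. There are $c_1,\dots,c_r\ge0$, the same for every round, such that

$$\Phi(S^+)\ \le\ \ell(X^\star)-\ell(X)+\frac{m\|X^\star-X\|_F^2}{2(p+1)}\ \le\ 2\sqrt\kappa\,y^2+\frac br\sum_{i=1}^r\psi_{c_i}(y).$$

The two terms on the right come from splitting the gradient into parts tangent and normal to the truncated pivot. For the tangent part, a large gradient makes the greedy phase increase $f$, and a small one makes the power phase decrease $z$. Balancing these effects produces $\sqrt\kappa$.

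The normal part contributes one term for each singular value of $X^\star$. The next lemma shows that these terms cost at most $b$ rounds in total, whatever the accuracy.

**Lemma 2.** Let $a>0$ and $b,c_1,\dots,c_r\ge0$, and put $H(y)=ay^2+\frac br\sum_i\psi_{c_i}(y)$. Suppose $\Phi_0\ge\dots\ge\Phi_T>0$ satisfy $\Phi_t\le H(\sqrt{\Phi_t-\Phi_{t+1}})$ for all $t<T$. Then

$$T\le a\log\frac{\Phi_0}{\Phi_T}+b\tanh\Bigl(\frac14\log\frac{\Phi_0}{\Phi_T}\Bigr).$$

All proofs are in the supplement.

### 4.1 Accelerated GECO Improvement

Combining the two lemmas gives our main result.

**Theorem 2.** Let $\ell$ be rank one $M$-smooth and $m$-strongly concave at rank $\max\{k,r\}$. Let $0<\epsilon<1$ and $\Lambda=\log\frac1\epsilon+\frac1{p+1}$. Algorithm 1 achieves $f(S_k)\ge(1-\epsilon)f^\star$ whenever

$$k\ \ge\ 4\Bigl(1+\frac1p\Bigr)^3\kappa r\tanh\frac\Lambda4+p(p+1)\,r\,\bigl(1+3\sqrt\kappa\,\Lambda\bigr). \tag{5}$$

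**Corollary 1.** Under the same assumptions:

(a) With $p=1$, it suffices that $k\ge37\kappa r+6r\sqrt\kappa\log(1/\epsilon)$.

(b) Let $p=\lceil(k/r)^{1/6}\rceil$. If $\kappa\to\infty$ and $k/(\kappa r)\to x\in(0,\infty)$, then $f(S_k)\ge(\rho(x)-o(1))f^\star$, uniformly in $r,n,d$ and $\ell$.

**Remark 3.** For large $\kappa$, the coefficient $\log\frac1\epsilon$ of $\kappa r$ required by (2) becomes $4\tanh(\frac14\log\frac1\epsilon)$. This is always smaller and never exceeds $4$. At $x=2,3,4$, the relative error $e^{-x}\approx0.135,\ 0.050,\ 0.018$ becomes $1/9,\ 1/49,\ 0$. When $\kappa$ and $1/\epsilon$ are both moderate, the constants in (5) can make it numerically weaker than (2).

### 4.2 Restarted GECO Improvement

In Theorem 2, the output rank and the rank at which concavity is needed both grow with the accuracy. Restarting removes this dependence.

**Theorem 3.** Let $\ell$ be rank one $M$-smooth and $m$-strongly concave at rank $87\kappa r$. Let $0<\epsilon<1$, and run Algorithm 2 with $J=\lceil\log(1/\epsilon)/\sqrt\kappa\rceil$. Every iterate has rank at most $87\kappa r$, at most $87r(\kappa+\sqrt\kappa\log(1/\epsilon))$ atoms are selected, and the output $\hat X$ satisfies

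$$\ell(\hat X)-\ell(0)\ge(1-\epsilon)f^\star .$$

An epoch shrinks the potential by a factor exponential in $\sqrt\kappa$, while a restart loses only a factor polynomial in $\kappa$.

### 4.3 Limits to Improvement

In this subsection $\tau=1$ and $k\ge1$. Let $\mathcal F_\kappa$ be the class of functions that are $m$-strongly concave on the whole space and rank one $\kappa m$-smooth, for some $m>0$.

**Theorem 4.** Let $\kappa>1$, and suppose $k_0:=2(\kappa-1)r-k/2>9^3$. For every incremental method there is $\ell\in\mathcal F_\kappa$ on $\mathbb R^{(k+r)\times(k+r)}$, with $f^\star>0$, such that

$$f(S_k)\le\frac{1}{1-9k_0^{-1/3}}\ \rho\Bigl(\frac{k}{(\kappa-1)r}\Bigr)f^\star .$$

Thus the curve in Corollary 1(b) cannot be raised at any $x<4$. In the hard instance, the gradient acts as a multiple of the identity on the unexplored space, so it gives no hint about where to look next. The multiple decreases with each atom.

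**Theorem 5.** Let $\kappa>1$ and $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. For every incremental method there is a quadratic $\ell\in\mathcal F_\kappa$ on $\mathbb R^{(2k+r)\times r}$, with $f^\star>0$, such that

$$f(S_k)\le\bigl(1-\kappa^{-2}q^{2k/r}\bigr)f^\star .$$

**Corollary 2.** Let $\kappa\ge2$ and $0<\epsilon\le1/2$. The least number of atoms with which an incremental method can guarantee the ratio $1-\epsilon$ on $\mathcal F_\kappa$, in all dimensions, is

$$\Theta\bigl(r\kappa+r\sqrt\kappa\log(1/\epsilon)\bigr).$$

Finally, a sharper analysis of GECO could not have given this rate.

**Theorem 6.** There is an absolute constant $C$ with the following property. For all $\kappa\ge C$ and all $r,k$, there is a quadratic $\ell\in\mathcal F_\kappa$, with $f^\star>0$, on which a run of GECO with exact top singular pairs has

$$f(S_k)\le\bigl(1-e^{-Ck/(\kappa r)}\bigr)f^\star .$$

**Remark 4.** Theorems 4 and 5 concern Definition 2. They do not cover randomized methods, or rules such as $\texttt{GreedySel}$ that evaluate $\ell$ on atoms they have not selected.

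## 5 Recovery Guarantees

The argument of [1, Theorem 5] turns an approximation ratio into an estimation bound whose statistical term grows with the rank. With (2), that term carries a factor $\log(1/\epsilon)$. Theorem 3 removes it.

**Corollary 3.** In the setting of Theorem 3, every $B$ of rank at most $r$ satisfies

$$\|\hat X-B\|_F^2\le\frac{352\,\kappa r\,\|\nabla\ell(B)\|_2^2}{m^2}+\frac{4\epsilon}{m}\bigl(\ell(B)-\ell(0)\bigr).$$

## 6 Conclusion

For deterministic incremental methods, the optimal number of rank one steps is $\Theta(r\kappa+r\sqrt\kappa\log(1/\epsilon))$, and the optimal ratio for large $\kappa$ is $\rho(k/(\kappa r))$. Adding a power phase to GECO attains both. We leave open the exact ratio at fixed $\kappa$, and whether randomized selection can exceed $\rho$.

## A Supplement

### A.1 Proof of Lemma 1

Write $G=\nabla\ell(X)$, $\lambda=\|G\|_2$, $E=X^\star-X$ and $s=pr$. Let $\Delta=f(S^+)-f(S)$ and $\zeta=z(S)-z(S^+)$, so that
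$$y^2=\Delta+\frac{m\zeta}{2(p+1)}.$$
The pivot step has the smallest of $p^2r$ gains, so (4) gives

$$\lambda^2\le\nu^2\Delta\le\nu^2y^2,\qquad\text{where }\ \nu^2=\frac{2\kappa m}{p^2r}. \tag{6}$$

Let $S'\supseteq S$ be the support of the pivot. Put $\hat P=\sum_{i\le s}\hat u_i\hat u_i^\top$ and $\hat Q=\sum_{i\le s}\hat v_i\hat v_i^\top$. Their ranges lie in those of $P_{S'}$ and $Q_{S'}$, and $P_{S'}GQ_{S'}=0$. Hence $\hat PG\hat Q=0$, and

$$G=W+\hat P^\perp G\hat Q^\perp,\qquad\text{where }\ W=G\hat Q+\hat PG .$$

Since $\langle G,X\rangle=0$, strong concavity yields

$$\ell(X^\star)-\ell(X)+\tfrac m2\|E\|_F^2\le\langle G,X^\star\rangle\le\langle W,X^\star\rangle+\lambda\|\hat P^\perp X^\star\hat Q^\perp\|_* . \tag{7}$$

*The tangent term.* The power phase ensures
$$W=\sum_{i\le s}\bigl[(G\hat v_i)\hat v_i^\top+\hat u_i(G^\top\hat u_i)^\top\bigr]\in\mathcal L(S^+).$$
Also $P_{S'}WQ_{S'}=0$, so $W\perp\mathcal L(S)$. By Cauchy–Schwarz and Pythagoras,

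$$\langle W,X^\star\rangle=\langle W,\ P_{S^+}X^\star Q_{S^+}-P_SX^\star Q_S\rangle\le\|W\|_F\sqrt\zeta .$$

The matrices $G\hat Q$ and $\hat PG$ are orthogonal to each other, so $\|W\|_F^2\le2s\lambda^2\le4\kappa m\Delta/p$. The AM–GM inequality gives $y^2\ge\sqrt{2m\Delta\zeta/(p+1)}$. Therefore

$$\langle W,X^\star\rangle\le\sqrt{2\kappa(p+1)/p}\ y^2\le2\sqrt\kappa\,y^2 . \tag{8}$$

*The normal term.* Take an SVD $X^\star=\sum_{i\le r}\sigma_iu_iv_i^\top$ and put $Q=\sum_{i\le r}v_iv_i^\top$. The singular values of $\hat P^\perp X$ are $\sigma_{s+1}(X),\sigma_{s+2}(X),\dots$, and $Q$ has rank $r$. Thus

$$\|\hat P^\perp XQ\|_F^2\le\sum_{i=s+1}^{s+r}\sigma_i(X)^2\le\frac rs\sum_{i=r+1}^{s+r}\sigma_i(X)^2\le\frac1p\|X-XQ\|_F^2=\frac1p\|EQ^\perp\|_F^2 .$$

The second inequality compares the last $r$ of $s$ nonincreasing terms with their sum. The third is the Eckart–Young theorem. Since $\hat P^\perp X^\star=\hat P^\perp EQ+\hat P^\perp XQ$, we obtain

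$$\|\hat P^\perp X^\star\|_F\le\|EQ\|_F+p^{-1/2}\|EQ^\perp\|_F\le\sqrt{1+1/p}\,\|E\|_F .$$

By transposition, the same bound holds for $\|X^\star\hat Q^\perp\|_F$. Let $\theta_i=\|\hat P^\perp u_i\|\,\|\hat Q^\perp v_i\|\in[0,1]$. Cauchy–Schwarz gives

$$\sum_i\theta_i\sigma_i^2\le\|\hat P^\perp X^\star\|_F\,\|X^\star\hat Q^\perp\|_F\le(1+1/p)\|E\|_F^2 .$$

Set $\mu=\frac m2\bigl(\frac p{p+1}\bigr)^2$. Using (6),

$$\lambda\|\hat P^\perp X^\star\hat Q^\perp\|_*\le\sum_i\theta_i\,\nu y\sigma_i\le\sum_i(\nu y\sigma_i-\mu\sigma_i^2)_++\frac{mp}{2(p+1)}\|E\|_F^2 . \tag{9}$$

With $c_i=\mu\sigma_i/\nu$, the $i$th summand on the right equals $\frac{\nu^2}{\mu}\psi_{c_i}(y)=\frac br\psi_{c_i}(y)$. Substituting (8) and (9) into (7) proves the second inequality of the lemma. The first holds because $X\in\mathcal L(S^+)$. ∎

### A.2 Proof of Lemma 2

Assume $T\ge1$. Since $H(0)=0$, the sequence is strictly decreasing, and $\varepsilon:=\Phi_T/\Phi_0<1$. The function $H$ is a piecewise smooth increasing bijection of $[0,\infty)$. Put $\alpha_t=H^{-1}(\Phi_t)$. The hypothesis says $\alpha_t^2\le\Phi_t-\Phi_{t+1}$, so

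$$\int_{\alpha_{t+1}}^{\alpha_t}\frac{H'(y)}{y^2}\,dy\ge\frac{\Phi_t-\Phi_{t+1}}{\alpha_t^2}\ge1 .$$

Let $\alpha=\alpha_T$ and $\beta=\alpha_0$, and define the linear functional

$$\mathcal J[h]=\int_\alpha^\beta\frac{h'(y)}{y^2}\,dy+\frac{h(\alpha)-\varepsilon h(\beta)}{\alpha^2}.$$

Because $H(\alpha)=\varepsilon H(\beta)$, summing over $t$ gives $T\le\mathcal J[H]$. We bound $\mathcal J$ on each summand of $H$.

With $\xi=\beta^2/\alpha^2$, we have $\mathcal J[y^2]=\log\xi+1-\varepsilon\xi\le\log(1/\varepsilon)$.

If $c\le\alpha$, put $w=c/\alpha$. Then

$$\mathcal J[\psi_c]=w\Bigl(2-\frac\alpha\beta-\frac{\varepsilon\beta}{\alpha}\Bigr)-(1-\varepsilon)w^2\le2(1-\sqrt\varepsilon)w-(1-\varepsilon)w^2\le\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}.$$

This calculation is valid for arbitrary $0<\alpha\le\beta$.

If $\alpha<c\le\beta$, then $\mathcal J[\psi_c]=1-c/\beta-\varepsilon\psi_c(\beta)/\alpha^2$. This does not decrease when $\alpha$ is raised to $c$, so the same bound holds. If $c>\beta$, then $\mathcal J[\psi_c]=0$.

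The lemma follows from $\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}=\tanh(\frac14\log\frac1\varepsilon)$. ∎

### A.3 Proofs for Accelerated GECO

**Proof of Theorem 2.** Let $\Phi_t$ be the potential after $t$ rounds, and let $T=\lfloor k/(p(p+1)r)\rfloor$ be the number of complete rounds. Suppose $f(S_k)<(1-\epsilon)f^\star$. Then $\Phi_T>\epsilon f^\star>0$. By (3), $\Phi_0\le(1+\frac1{p+1})f^\star$, so $\log(\Phi_0/\Phi_T)<\Lambda$.

Adding $y^2$ to both sides of Lemma 1 shows that Lemma 2 applies with $a=3\sqrt\kappa$. Hence

$$k<p(p+1)r\,(T+1)\le p(p+1)r\,\bigl(1+3\sqrt\kappa\,\Lambda+b\tanh(\Lambda/4)\bigr).$$

Since $p(p+1)b=4\kappa(1+1/p)^3$, this contradicts (5). ∎

**Proof of Corollary 1.** For $p=1$, the right side of (5) is at most $32\kappa r+2r+3r\sqrt\kappa+6r\sqrt\kappa\log(1/\epsilon)$. This gives (a).

For (b), fix $\epsilon\in(1-\rho(x),1)$. We have $p\to\infty$ and $p^2=o(\sqrt\kappa)$. The right side of (5), divided by $\kappa r$, therefore tends to $4\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}$. This is less than $x$, because $1-\rho(x)=\bigl(\frac{(4-x)_+}{4+x}\bigr)^2$. So (5) eventually holds. ∎

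### A.4 Proof for Restarted GECO

**Proof of Theorem 3.** Let $R=\lceil42\kappa\rceil$. An epoch involves at most $r+2rR\le87\kappa r$ atoms, including those it starts from. This gives the bounds on the rank and on the total number of atoms.

If some recorded matrix has value at least $\ell(X^\star)$, we are done. Otherwise all gaps and potentials are positive. Fix an epoch with initial support $S$. Let $z_0=z(S)>0$, and let $\Phi_t$ be the potential after its $t$th round.

*The first round.* Let $g_j$ and $G_j$ be the gap and the gradient after $j\le r$ greedy steps. The matrix $X^\star-P_SX^\star Q_S$ has rank at most $2r$, so concavity gives

$$g_j\le\langle G_j,X^\star\rangle=\langle G_j,\ X^\star-P_SX^\star Q_S\rangle\le\|G_j\|_2\sqrt{2rz_0}.$$

By (4), $g_j-g_{j+1}\ge g_j^2/(4\kappa mrz_0)$ for $j<r$. Hence $1/g_{j+1}-1/g_j\ge1/(4\kappa mrz_0)$. Summing gives $g_r\le4\kappa mz_0$, and so $\Phi_1\le5\kappa mz_0$.

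*The middle rounds.* Apply Lemma 2 to $\Phi_1,\dots,\Phi_{R-1}$ with $a=3\sqrt\kappa$ and $b=16\kappa$. Since $R-2-16\kappa\ge24\kappa$,

$$\Phi_{R-1}\le5\kappa m\,e^{-8\sqrt\kappa}z_0\le\frac{m}{96\kappa}\,e^{-\sqrt\kappa}z_0 . \tag{10}$$

The last step uses $480t^4\le e^{7t}$ for $t\ge1$.

*The restart.* Let $X$ be the last pivot. In Lemma 1 we have $\psi_c(y)\le y^2/4$ and $y^2\le\Phi_{R-1}$. Therefore

$$\tfrac m4\|X^\star-X\|_F^2\le(2\sqrt\kappa+4\kappa)\Phi_{R-1}\le6\kappa\,\Phi_{R-1}.$$

By Eckart–Young, the rank $r$ truncation of $X$ is within $2\|X^\star-X\|_F$ of $X^\star$. The next epoch thus starts with
$$z\le96\kappa\,\Phi_{R-1}/m\le e^{-\sqrt\kappa}z_0.$$

The first epoch starts with $z=\|X^\star\|_F^2$. By (10) and (3), the gap recorded in epoch $J$ is at most $\frac m2e^{-J\sqrt\kappa}\|X^\star\|_F^2\le\epsilon f^\star$. ∎

### A.5 Proofs for the Lower Bounds

#### A.5.1 Proof of Theorem 4

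Put

$$x=\frac{k}{(\kappa-1)r}<4,\qquad \delta=k_0^{-1/3}<\frac19,\qquad N=\lceil\delta^{-2}\rceil,\qquad \gamma=\frac{1+3\delta}{2(\kappa-1)} .$$

Let $\lambda_t=1/(k_0+t)$ and $w_t=\lambda_{t-1}-\lambda_t=\lambda_{t-1}\lambda_t$. Orthonormal vectors $e_1,\dots,e_k\in\mathbb R^{k+r}$ will be chosen below. Let $P_t$ project onto the span of the first $t$ of them, and let $G_t=\lambda_tP_t^\perp$.

On $\mathcal K=\{\eta\in\mathbb R^k:1\ge\eta_1\ge\dots\ge\eta_k\ge0\}$, define

$$G(\eta)=G_0+\sum_{t=1}^k\eta_t(G_t-G_{t-1}),\qquad \omega(\eta)=\sum_{t=1}^kw_t\eta_t\bigl[\eta_t+(1-\delta)(1-\bar\eta_t)\bigr].$$

Here $\bar\eta_t=\frac1N\sum_{l=1}^N\eta_{t-l}$, with $\eta_j=1$ for $j\le0$. The objective is

$$\ell(X)=\phi(X)-\tfrac12\|X\|_F^2,\qquad \phi(X)=\min_{\eta\in\mathcal K}\ \bigl\{\langle G(\eta),X\rangle+\gamma\,\omega(\eta)\bigr\}.$$

The function $\phi$ is a minimum of affine functions, so $\ell$ is $1$-strongly concave. Also $\ell(0)=0$.

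*Smoothness.* Let $\Omega(h)$ be the homogeneous quadratic part of $\omega$, and put $v_t=\sqrt{w_t}\,h_t$. Then $\Omega(h)=v^\top(I-C)v$, where $C$ is symmetric with

$$C_{tj}=C_{jt}=\frac{1-\delta}{2N}\sqrt{w_t/w_j}\quad\text{for }1\le t-j\le N,$$

and all other entries zero. The weights $w_t$ decrease, so the entries of $C$ lie in $[0,\frac{1-\delta}{2N}]$ and its row sums are at most $1-\delta$. Hence $\|v\|^2\le\Omega(h)/\delta$.

The entries of $C^l$ are at most $(1-\delta)^l/(2N)$ for $l\ge1$. Summing the Neumann series gives $[(I-C)^{-1}]_{tt}\le1+\frac1{2N\delta}\le1+\frac\delta2$. By Cauchy–Schwarz, $v_t^2\le(1+\frac\delta2)\Omega(h)$.

Now $G_{t-1}-G_t=\lambda_te_te_t^\top+w_tP_{t-1}^\perp$, with $\lambda_t\le\sqrt{w_t}$ and $\sum_tw_t\le\lambda_0=\delta^3$. It follows that

$$\Bigl\|\sum_th_t(G_t-G_{t-1})\Bigr\|_2\le\max_t|v_t|+\delta^{3/2}\|v\|\le\bigl(1+\tfrac54\delta\bigr)\sqrt{\Omega(h)}\le\sqrt{(1+3\delta)\,\Omega(h)} .$$

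Let $\eta$ attain the minimum defining $\phi(X)$. By first-order optimality, the value at any $\eta+h\in\mathcal K$ is at least $\phi(X)+\gamma\Omega(h)$. So for every matrix $E$,

$$0\ge\phi(X+E)-\phi(X)-\langle G(\eta),E\rangle\ge\min_{u\ge0}\bigl\{\gamma u^2-\sqrt{1+3\delta}\,u\|E\|_*\bigr\}=-\frac{\kappa-1}{2}\|E\|_*^2 .$$

Thus $\phi$ is differentiable with $\nabla\phi(X)=G(\eta)$. The nuclear and Frobenius norms agree on rank one matrices, so $\ell\in\mathcal F_\kappa$.

*The adversary.* Suppose $X=P_tX$. Then $\langle G_j,X\rangle=0$ for $j\ge t$, so $\langle G(\eta),X\rangle$ does not depend on $\eta_{t+1},\dots,\eta_k$. The $j$th term of $\omega$ is nonnegative, depends only on $\eta_1,\dots,\eta_j$, and vanishes exactly when $\eta_j=0$. The minimizer therefore has $\eta_j=0$ for $j>t$. Consequently $\ell(X)$ and $\nabla\ell(X)$ do not depend on $e_{t+1},\dots,e_k$.

Suppose the left vectors of the first $t$ atoms lie in the range of $P_t$. Then atom $t+1$ is determined by $e_1,\dots,e_t$. Choose $e_{t+1}$ so that its left vector lies in the range of $P_{t+1}$. By induction, every $X\in\mathcal L(S_k)$ satisfies $X=P_kX$. Taking $\eta=(1,\dots,1)$ gives

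$$f(S_k)\le\gamma(\lambda_0-\lambda_k)=\gamma\lambda_0\,\frac{2x}{4+x}. \tag{11}$$

*The optimum.* For $\eta\in\mathcal K$, the bracket in $\omega$ is at least $1-\delta-(\bar\eta_t-\eta_t)$. The differences $\bar\eta_t-\eta_t$ are nonnegative, and by telescoping their sum is at most $N$. Using $w_t\le\lambda_0^2$ and $\lambda_0N\le2\delta$, we get

$$\omega(\eta)\ge\sum_tw_t\eta_t-3\delta\lambda_0 .$$

The matrix $Z=\frac\gamma rP_k^\perp$ has rank $r$, and $\langle G(\eta),Z\rangle=\gamma(\lambda_0-\sum_tw_t\eta_t)$. Hence

$$f^\star\ge\ell(Z)\ge\gamma\lambda_0(1-3\delta)-\frac{\gamma^2}{2r}=\gamma\lambda_0\Bigl[1-3\delta-(1+3\delta)\frac{4-x}{8}\Bigr]\ge\gamma\lambda_0\,\frac{4+x}{8}\,(1-9\delta).$$

Dividing (11) by this bound proves the theorem. ∎

#### A.5.2 Proof of Theorem 5

Fix orthonormal vectors $e_1,\dots,e_r\in\mathbb R^{2k+r}$, and let $B=[e_1,\dots,e_r]$. We will extend them to an orthonormal family $e_1,\dots,e_{r+k}$. Write $\mathcal E_t=\operatorname{span}(e_1,\dots,e_{r+t})$. We will also choose orthonormal $g_1,\dots,g_k$ with $g_t\in\mathcal E_{t-1}$. Define

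$$T=\sum_{t=1}^ke_{r+t}g_t^\top,\qquad A=(1+q^2)I-q(T+T^\top),\qquad \ell(X)=\langle B,X\rangle-\tfrac12\langle X,AX\rangle .$$

Since $\|T\|_2\le1$, the spectrum of $A$ lies in $[(1-q)^2,(1+q)^2]$, so $\ell\in\mathcal F_\kappa$. On $\mathcal E_k^\perp$, the matrix $A$ acts as $(1+q^2)I$. Moreover,

$$Ag_t=-q\,e_{r+t}+(1+q^2)g_t-q\sum_{j<t}\langle e_{r+j},g_t\rangle g_j . \tag{12}$$

*The adversary.* We maintain a subspace $\mathcal N_t\perp\mathcal E_t$ of dimension at most $t$, such that the first $t$ left vectors lie in $\operatorname{span}(g_1,\dots,g_t)\oplus\mathcal N_t$. All later $e_j$ will be orthogonal to $\mathcal N_t$. By (12), the action of $A$ on this sum is already determined, and therefore so is the next left vector $u$. Make three choices:

1. Obtain $\mathcal N_{t+1}$ by adding to $\mathcal N_t$ the component of $u$ orthogonal to $\mathcal E_t$.
2. Choose $g_{t+1}\in\mathcal E_t$ so that $\operatorname{span}(g_1,\dots,g_{t+1})$ contains the other component.
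3. Choose $e_{r+t+1}$ orthogonal to $\mathcal E_t\oplus\mathcal N_{t+1}$.

These choices are possible for $t<k$, since $\dim\mathcal E_t>t$ and $r+2t+1<2k+r$.

*The residual.* The matrix $A$ preserves $\mathcal E_k$, which contains the columns of $B$. Components in $\mathcal N_k$ can thus only lower $\ell$, and from now on we work in $\mathcal E_k\cong\mathbb R^{k+r}$.

Let $F=[g_1,\dots,g_k]$. Let $X$ maximize $\ell$ among matrices of the form $FY$, and put $R=B-AX$. Then $F^\top R=0$. Every matrix with $r$ columns is feasible in (1), so

$$f^\star-f(S_k)\ge\tfrac12\langle R,A^{-1}R\rangle\ge\frac{\|R\|_F^2}{2(1+q)^2}. \tag{13}$$

By (12), the square matrix $[B,AF]$ is triangular in the basis $(e_j)$, with determinant $\pm q^k$. Column operations turn it into $[R,AF]$. Completing $F$ to an orthogonal matrix $[F_\perp,F]$, we obtain

$$q^k=|\det(F_\perp^\top R)|\cdot\det(F^\top AF).$$

Let $A'=(I-qT)^\top(I-qT)$. Since $T^\top T=FF^\top$, we have $A'\preceq A$ and $F^\top A'F=F^\top AF$. The matrix $T$ is strictly triangular, so $\det A'=1$.

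Also $A'\succeq(1-q)^2I$, so the $r\times r$ Schur complement of $F^\top A'F$ in $A'$ has determinant at least $(1-q)^{2r}$. Hence $\det(F^\top AF)\le(1-q)^{-2r}$. By AM–GM,

$$\|R\|_F^2\ge r\,|\det(F_\perp^\top R)|^{2/r}\ge r\,q^{2k/r}(1-q)^4 .$$

Finally, $T^\top B=0$ gives $f^\star\le\frac12\langle B,A'^{-1}B\rangle=r/2$. The theorem follows from (13), because $(1-q)^4/(1+q)^2=(1-q)^2/\kappa\ge\kappa^{-2}$. ∎

#### A.5.3 Proof of Corollary 2

The upper bound is Corollary 1(a). Suppose $k$ atoms guarantee the ratio $1-\epsilon\ge1/2$.

If $(\kappa-1)r\ge45^3$ and $k\le(\kappa-1)r/2$, Theorem 4 bounds the ratio by $\rho(1/2)/0.8<1/2$, a contradiction. If $(\kappa-1)r<45^3$, use $k\ge1$. In both cases $k=\Omega(\kappa r)$.

Theorem 5 and $\log(1/q)\le2/(\sqrt\kappa-1)$ give

$$k\ge\tfrac r4(\sqrt\kappa-1)\bigl(\log(1/\epsilon)-2\log\kappa\bigr).$$

Since $r\sqrt\kappa\log\kappa\le\kappa r=O(k)$, we also have $r\sqrt\kappa\log(1/\epsilon)=O(k)$. ∎

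#### A.5.4 Proof of Theorem 6

We first build an objective on $N\times N$ matrices, where $N>k$. Write $E_{ij}$ for the matrix units. Let $K\ge2$, and put $\theta=1-1/K$, $w_j=\theta^j$ and $\beta_j=2\sqrt{Kw_j}$.

Set $X_0=0$, $G_0=\beta_1E_{11}$ and $G_N=0$. Define

$$G_t=\beta_{t+1}E_{t+1,t+1}+\sum_{j=t+2}^N\frac{w_{j-1}}{\sqrt{w_j}}E_{j1}\qquad(1\le t<N),$$

$$X_s=\frac{w_1+\dots+w_s}{\beta_1}E_{11}+\sum_{j=2}^s\Bigl(\sqrt{w_j}\,E_{j1}+\frac{w_s}{\beta_j}E_{jj}\Bigr)\qquad(1\le s\le N).$$

The two parts of $G_t$ occupy disjoint rows and columns. The second has squared norm at most $2Kw_{t+1}<\beta_{t+1}^2$. So for $0\le t<N$, the top singular pair of $G_t$ is the $(t+1)$st pair of coordinate vectors. Direct calculation gives
$$\langle G_t,X_s\rangle=\sum_{t<j\le s}w_j\qquad\text{for all }0\le s,t\le N.$$

Define linear maps $\mathcal A:\mathbb R^{N\times N}\to\mathbb R^N$ and $\mathcal D:\mathbb R^N\to\mathbb R^{N\times N}$ by

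$$(\mathcal AX)_t=\frac{\langle G_{t-1}-G_t,X\rangle}{\sqrt{w_t}},\qquad \mathcal Dv=\sum_{t=1}^Nv_t\,\frac{X_t-X_{t-1}}{\sqrt{w_t}},$$

and let

$$\ell_1(X)=-\tfrac12\sum_{t=1}^N\bigl((\mathcal AX)_t-\sqrt{w_t}\bigr)^2-\tfrac12\|X-\mathcal D\mathcal AX\|_F^2 .$$

The entry $(\mathcal AX_s)_t$ equals $\sqrt{w_t}$ for $t\le s$ and $0$ otherwise. Hence $\mathcal D\mathcal AX_s=X_s$, and

$$\nabla\ell_1(X_s)=G_s,\qquad \ell_1(X_s)-\ell_1(0)=\tfrac{K-1}{2}(1-\theta^s).$$

*Conditioning.* For $t\ge2$, omitting entries with index $N+1$,

$$|(\mathcal AX)_t|\le2\sqrt K\,\bigl(|X_{tt}|+|X_{t+1,t+1}|\bigr)+\sqrt2\,|X_{t+1,1}| .$$

Also $|(\mathcal AX)_1|\le5\sqrt K\|X\|_F$. Thus $\|\mathcal A\|=O(\sqrt K)$.

The matrix $\mathcal Dv$ is supported on the first column and the diagonal. We have $|(\mathcal Dv)_{11}|\le\|v\|/2$, and for $j\ge2$,

$$(\mathcal Dv)_{j1}=v_j,\qquad(\mathcal Dv)_{jj}=\frac1{2\sqrt K}\Bigl(v_j-\frac1{K-1}\sum_{t>j}\theta^{(t-j)/2}v_t\Bigr).$$

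Since $\sum_{l\ge1}\theta^{l/2}\le2K$, Young's convolution inequality gives $\|\mathcal D\|=O(1)$.

The quadratic form $\|\mathcal AX\|^2+\|X-\mathcal D\mathcal AX\|_F^2$ therefore lies between $\|X\|_F^2/(1+\|\mathcal D\|^2)$ and $O(K)\|X\|_F^2$. So the eigenvalues of $-\nabla^2\ell_1$ lie in $[1/C_0,\,C_0K]$ for an absolute constant $C_0\ge1$. Take $K=\kappa/C_0^2$ and $C=2C_0^2$.

*The run.* On matrices consisting of $r\times r$ blocks $X^{ij}$ of size $N\times N$, define

$$\ell(X)=\sum_i\ell_1(X^{ii})-\tfrac12\sum_{i\ne j}\|X^{ij}\|_F^2 .$$

Then $\ell\in\mathcal F_\kappa$. Suppose $S$ consists of the first $t_i$ coordinate pairs of block $i$, for each $i$. The matrix $\operatorname{diag}(X_{t_1},\dots,X_{t_r})$ lies in $\mathcal L(S)$, and its gradient $\operatorname{diag}(G_{t_1},\dots,G_{t_r})$ is orthogonal to $\mathcal L(S)$. It therefore equals $B^{(S)}$. The next coordinate pair of some block is a top singular pair of this gradient.

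By induction, GECO has a run in which all supports have this form. Since $\sum_it_i=k$, Jensen's inequality gives

$$f(S_k)\le\tfrac{r(K-1)}2\bigl(1-\theta^{k/r}\bigr).$$

The matrix $X_N$ maximizes $\ell_1$. Deleting its entries $(j,j)$ for $j\ge2$ leaves a rank one matrix, at squared distance at most $w_N/4$. Hence $f^\star\to r(K-1)/2$ as $N\to\infty$.

Since $\theta>e^{-2/K}$, for large $N$ we get $f(S_k)\le(1-e^{-2k/(Kr)})f^\star$. This is the claim, because $2/K=C/\kappa$. ∎

### A.6 Proof for the Recovery Bound

**Proof of Corollary 3.** We follow [1, Theorem 5]. The matrix $E=\hat X-B$ has rank at most $88\kappa r$. Theorem 3 and $f^\star\ge\ell(B)-\ell(0)$ give $\ell(B)-\ell(\hat X)\le\epsilon(\ell(B)-\ell(0))$. By strong concavity,

$$\tfrac m2\|E\|_F^2\le\sqrt{88\kappa r}\,\|\nabla\ell(B)\|_2\,\|E\|_F+\epsilon\bigl(\ell(B)-\ell(0)\bigr).$$

The first term on the right is at most $\frac m4\|E\|_F^2+88\kappa r\|\nabla\ell(B)\|_2^2/m$. Rearranging proves the bound. ∎
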